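# Shifted Add-β Rules and Optimal Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Braess and Sauer attained the minimax constant for learning a finite distribution in the Kullback–Leibler distance by shifting two values of the add-3/4 rule. We ask which add-β rules can be made optimal by finitely many shifts. The answer is $|\beta-1|<1/\sqrt6$. We determine how the number of initial values to be shifted grows at both ends of this interval. For all other $\beta$ we find the asymptotics of the loss that remains after $K$ shifts. For $\beta=0.68$ a single shift suffices.

*Key words:* Bernstein polynomials, rule of succession, Kullback–Leibler distance, Riccati inequality, optimal encoding

## 1 Introduction

A sequence $r=(r_k)_{k\ge0}$ of positive numbers defines a *rule of succession* for an alphabet with $m+1$ letters: a letter that occurs $k$ times in the sample gets the weight $r_k$. We call $r_k-k$ the *pseudocount*. If the letters have the probabilities $u_j$ and the sample has length $n$, the expected redundancy is

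$$F_n(u):=\sum_{|\alpha|=n}B_\alpha(u)\sum_{j=0}^m u_j\log\frac{u_j}{q_j(\alpha)},\qquad q_j(\alpha):=\frac{r_{\alpha_j}}{r_{\alpha_0}+\dots+r_{\alpha_m}},\tag{1.1}$$

where $B_\alpha(u)=\binom n\alpha u^\alpha$ are the Bernstein basis polynomials. The rule is *optimal* if $n\max_uF_n(u)$ tends to the minimax constant $m/2$; cf. [1,2,3].

The add-β rule $r_k=k+\beta$, $\beta>0$, is never optimal. Krichevskiy [8] found that its best constant for $m=1$ is $0.50922$. Braess and Sauer [2] reached $m/2$ by taking $\beta=3/4$ and shifting $r_0$ and $r_1$. They also observed that shifting only $r_0$ leaves the constant $0.5027$. This raises the question of which other values of $\beta$ could have been used, and how many shifts they need.

The question can be phrased in terms of one univariate function. Set

$$p_k(z):=e^{-z}\frac{z^k}{k!},\qquad \ell(z,t):=z\log\frac zt-z+t\ge0,\qquad \Phi_r(z):=\sum_{k=0}^\infty p_k(z)\,\ell(z,r_k).$$

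For bounded pseudocounts, $n\max F_n$ converges to $m\sup_{z\geq0}\Phi_r(z)$; see Section 6. We say that $r$ is a *$K$-repair* of the add-β rule if $r_k=k+\beta$ for all $k\ge K$, and define

$$e_K(\beta):=\min_{K\text{-repairs }r}\ \sup_{z\ge0}\Phi_r(z)-\frac12,\qquad K(\beta):=\min\{K:\ e_K(\beta)=0\}.$$

Thus [8] is concerned with $e_0$, and [2] shows that $K(3/4)\le2$. Throughout the paper,

$$\nu:=\frac1{\sqrt6},\qquad \beta_-:=1-\nu=0.5917\ldots,\qquad \beta_+:=1+\nu=1.4082\ldots$$

We will prove that $K(\beta)$ is finite exactly for $\beta_-<\beta<\beta_+$. In particular, Laplace's rule ($\beta=1$) can be repaired and Jeffreys' rule ($\beta=1/2$) cannot. The smallest value of $K(\beta)$ is one. The two ends of the interval behave differently:

$$K(\beta)\sim\frac1{18(\beta-\beta_-)}\quad(\beta\downarrow\beta_-),\qquad K(\beta)\sim\Big(\frac{\sigma}{\beta_+-\beta}\Big)^{\sqrt6}\quad(\beta\uparrow\beta_+).\tag{1.2}$$

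For the remaining values of $\beta$ we have, as $K\to\infty$,

$$e_K(\beta)\sim\begin{cases}\frac1{12}(6\beta^2-12\beta+5)\,K^{-1}&\text{if }\beta<\beta_-,\\[1mm] \frac1{18\sqrt6}\,K^{-2}&\text{if }\beta=\beta_-,\\[1mm] (1+\nu)\,\sigma\,K^{-1-\nu}&\text{if }\beta=\beta_+,\\[1mm] \frac12\,\xi^2\,K^{-1}&\text{if }\beta>\beta_+.\end{cases}\tag{1.3}$$

Here $\xi$ is the positive root of $\xi I_\nu'(\xi)=(\beta-1)I_\nu(\xi)$, and $I_\nu$ is the modified Bessel function. The constant $\sigma$ is defined by an extremal problem in Section 3. We show that $2/3\le\sigma<6$, but we do not have a closed form for it.

Apart from [2], the closest earlier work is due to Komaki [7]. He expanded the redundancy of the add-β rules away from the boundary, and the polynomial $6\beta^2-12\beta+5$ with its roots $\beta_\pm$ appears there. He deduced that the add-$\beta_+$ rule is minimax to second order when a suitable boundary layer, wider than $n^{-3/4}$, is removed. His expansion already points to the necessity of $|\beta-1|\le\nu$. The existence of repairs and the behavior at $\beta_+$, however, are decided inside the layer that he removes.

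We construct repairs from a first order recursion for the pseudocounts. The lower bounds for large $\beta$ come from a differential inequality of Riccati type, in the tradition of Hodges and Lehmann [5]. A connection between Poisson minimax problems and differential operators is known for a quadratic loss from Johnstone and MacGibbon [6].

## 2 Estimates for Large Counts

This section provides two representations of $\Phi_r$. The first will be used for upper bounds and the second for lower bounds. We write $\Phi^\beta$ for the function of the add-β rule, and $c,C$ for positive constants that may change from line to line. It is convenient to measure the deviation from Laplace's rule,

$$x_k:=r_k-k-1.$$

Let $h(s):=e^s-1-s\ge0$. If $\Phi_r$ is bounded, then so is $p_k(k+1)\ell(k+1,r_k)$. By Stirling's formula we get $h\big(\log\frac{r_k}{k+1}\big)\le C(k+1)^{-1/2}$, and hence

$$\Big|\log\frac{r_k}{k+1}\Big|\le C(k+1)^{-1/4},\tag{2.1}$$

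where $C$ depends only on the bound for $\Phi_r$. It follows by compactness that the minimum in the definition of $e_K$ is attained.

All sequences considered below satisfy (2.1). Therefore we may freely apply the rules

$$z\sum_{k\geq0} a_kp_k=\sum_{k\geq1} ka_{k-1}p_k,\qquad \Big(\sum_{k\geq0} a_kp_k\Big)'=\sum_{k\geq0}(a_{k+1}-a_k)p_k.\tag{2.2}$$

Let $\psi=\Gamma'/\Gamma$ and $E_1(z)=\int_z^\infty t^{-1}e^{-t}dt$. The first representation is based on a formula that is used in entropy estimation; see Grassberger [4].

**Lemma 1** *Let $g_k(x):=k[\log(k+x)-\psi(k)]-x-\frac12$. Then*

$$\frac12-\Phi_r(z)=zE_1(z)+\sum_{k=0}^\infty d_kp_k(z),\tag{2.3}$$

*where*

$$d_0:=\tfrac12-r_0,\qquad d_k:=x_{k-1}-x_k+g_k(x_{k-1})\quad\text{for }k\ge1.\tag{2.4}$$

PROOF. We have $\sum\psi(k+1)p_k(z)=\log z+E_1(z)$, since both sides have the derivative $(1-e^{-z})/z$ and the limit $\psi(1)$ at zero. Insert this for $\log z$ into

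$$\Phi_r(z)=z\log z-z\sum p_k\log r_k+\sum(r_k-k)p_k\tag{2.5}$$

and apply (2.2). $\square$

The classical expansion $\psi(k)=\log k-\frac1{2k}-\frac1{12k^2}+\frac{\theta_k}{120k^4}$ with $0<\theta_k<1$ yields

$$g_k(x)=\frac{\nu^2-x^2}{2k}+\frac1{k^2}\int_0^x\frac{t^2\,dt}{1+t/k}-\frac{\theta_k}{120k^3}=\frac{\nu^2-x^2}{2k}+\frac{x^3}{3k^2}+O(k^{-3}).\tag{2.6}$$

For the add-β rule we have $d_k=g_k(x)$ for $k\geq1$, with $x=\beta-1$. Since $\sum_{k\ge1}k^{-j}p_k(z)=z^{-j}(1+O(1/z))$, Lemma 1 and (2.2) give, for $z\ge1$,

$$\frac12-\Phi^\beta(z)=\frac{\nu^2-x^2}{2z}\Big(1+O\Big(\frac1z\Big)\Big)+\frac{x^3}{3z^2}+O(z^{-3}),\qquad(\Phi^\beta)'(z)=O(z^{-2}).\tag{2.7}$$

These estimates are uniform for $\beta$ in compact subsets of $(0,\infty)$, and the first one agrees with the expansion in [7]. In particular, $\Phi_r(z)\to\frac12$ for every repair, so that $e_K(\beta)\ge0$.

We also need two inequalities without error terms.

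**Lemma 2** *We have $g_k'(x)\ge-x/k$ for $x>-1$, and*

$$g_k(x)\ge\frac{\nu^2-x^2}{2(k+1)}\ge0\qquad\text{for }k\ge3,\ -\tfrac14\le x\le\nu.\tag{2.8}$$

PROOF. The first claim is read off from (2.6). The difference of the first two expressions in (2.8), multiplied by $k^2$, is at least

$$\frac38(\nu^2-x^2)+\int_0^x\frac{t^2\,dt}{1+t/k}-\frac1{360}.$$

If $|x|\le\frac14$, the first term exceeds $0.039$ and the integral exceeds $-0.006$. If $\frac14\le x\le\nu$, the first term is nonnegative and the integral exceeds $0.004$. $\square$

The second representation compares a given rule with an add-$a$ rule.

**Lemma 3** *For $a>0$ let $s_k:=\log\frac{r_k}{k+a}$ and $S_a:=\sum s_kp_k$. Then*

$$\Phi_r-\Phi^a=z^{1-a}\big(z^aS_a\big)'+\sum_{k=0}^\infty(k+a)\,h(s_k)\,p_k.\tag{2.9}$$

PROOF. By (2.5) the left-hand side equals $\sum(k+a)\big(s_k+h(s_k)\big)p_k-zS_a$. By (2.2) we have $\sum ks_kp_k=z(S_a+S_a')$. $\square$

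## 3 The First Values of a Rule

The positive term $zE_1(z)$ in (2.3) allows some of the first coefficients $d_k$ to be negative. We call positive numbers $r_0,\dots,r_J$, $J\ge2$, a *start* if $-\frac14\le x_J<\nu$ and

$$zE_1(z)+\sum_{k=0}^Jd_kp_k(z)\ge0\qquad\text{for all }z>0.\tag{3.1}$$

If a rule begins with a start, then Lemma 1 shows that, for $\lambda\ge0$,

$$d_k\ge-\lambda\ \text{ for all }k>J\quad\Longrightarrow\quad\Phi_r\le\tfrac12+\lambda.\tag{3.2}$$

The values $(r_0,r_1,r_2)=(\frac12,2,\frac{11}4)$ from [2] form a start. Indeed, with Euler's constant $\gamma$,

$$d_0=0,\qquad d_1=\gamma-\log2-\tfrac12>-0.616,\qquad d_2=2(\gamma+\log2)-\tfrac94>0.29.$$

By Jensen's inequality, $e^zE_1(z)=\int_0^\infty\frac{e^{-t}dt}{z+t}\ge\frac1{1+z}$. Now (3.1) follows from

$$\frac1{1+z}+0.145z\ge2\sqrt{0.145}-0.145>0.616.$$

In this example $d_2$ alone compensates for the negative coefficient $d_1$. If the later coefficients contribute as well, the second shift can be avoided.

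**Theorem 4** *Let $r_0=\frac12$ and $r_k=k+0.68$ for $k\ge1$. Then $\Phi_r\le\frac12$.*

PROOF. Here $d_0=0$ and $d_1=\gamma-\log2-0.18>-0.295932$. For $k\ge2$ we have $d_k=g_k(-0.32)$, and (2.6) gives

$$kd_k\ge0.032-\frac{0.011}{k-0.32}-\frac1{120k^2}>0.$$

Rounding down to six decimals, we obtain the following lower bounds $\underline d_k$.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $10^6\underline d_k$ | 12018 | 9097 | 7180 | 5902 | 5001 | 4335 | 3824 | 3420 | 3093 |

The eighth derivative of $t\mapsto1/(z+t)$ is positive, so the Gauss–Laguerre formula with four nodes yields

$$e^zE_1(z)\ge R(z):=\frac{z^3+15z^2+58z+50}{z^4+16z^3+72z^2+96z+24}.$$

Its nodes and weights are positive, and hence $R$ is convex on $[0,\infty)$. With $P(z):=\sum_{k=2}^{10}\underline d_kz^{k-1}/k!$ we conclude from (2.3) that

$$\frac{e^z}z\Big(\frac12-\Phi_r(z)\Big)\ge G(z):=R(z)+P(z)-0.295932,$$

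and $G$ is convex. At $z_0=3.65$ we have

$$R=0.2228627\ldots,\quad P=0.0731561\ldots,\quad R'=-0.051079\ldots,\quad P'=0.050570\ldots,\quad P''>0.02.$$

Thus $G(z_0)>8.6\cdot10^{-5}$ and $-5.2\cdot10^{-4}<G'(z_0)<0$. By convexity, $G>0$ on $[0,z_0]$. For $z\ge z_0$ we have $G''\ge0.02$, and therefore

$$G(z)\ge8.6\cdot10^{-5}-\frac{(5.2\cdot10^{-4})^2}{0.04}>0.\qquad\square$$

By (2.4) and (3.2), the pseudocounts that follow a start may drop abruptly. We next see how fast they can be made to grow. The *weight* of a start is

$$\omega:=2\nu\,(J+2)^\nu\,\frac{\nu-x_J}{\nu+x_J},$$

and we define

$$\sigma:=\inf\{\omega:\ \omega\text{ is the weight of a start}\}.\tag{3.3}$$

The start from [2] has the weight $5.98\ldots$, so that $\sigma<6$.

Given a start, let

$$y(t):=\nu-\frac{\omega}{t^\nu+\omega/(2\nu)},\qquad y_k:=y(k+2)\quad\text{for }k\ge J.\tag{3.4}$$

Then $y_J=x_J$. The function $y$ is increasing and concave, and it solves $ty'=\frac12(\nu^2-y^2)$. Hence, by Lemma 2,

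$$y_k-y_{k-1}\le\frac{\nu^2-y_{k-1}^2}{2(k+1)}\le g_k(y_{k-1})\qquad\text{for }k>J.\tag{3.5}$$

Thus the continuation $x_k=y_k$ satisfies $\Phi_r\le\frac12$, and its pseudocounts are $\beta_+-(\omega+o(1))k^{-\nu}$.

No optimal rule approaches $\beta_+$ at a faster rate. To state this for arbitrary sequences, we introduce the *effective pseudocount*

$$b(z):=\frac12+z\sum_{k=0}^\infty p_k(z)\log\frac{r_k}z.$$

By (2.5), it differs from the Poisson mean of the pseudocounts by $\frac12-\Phi_r(z)$. Moreover, for every $a>0$,

$$b(z)=a+\big(\tfrac12-\Phi^a(z)\big)+zS_a(z).\tag{3.6}$$

**Theorem 5** *Let $r$ be any positive sequence with $\Phi_r\le\frac12$, and set $\kappa:=\frac1{18(1+\sqrt6)}$. Then, for large $z$,*

$$\beta_-+\frac{\kappa+o(1)}z\le b(z)\le\beta_+-\frac23\,z^{-\nu}.$$

*The constant $\kappa$ and the exponent $\nu$ are best possible. Moreover, $\sigma\ge\frac23$.*

PROOF. Let $a=\beta_+$. From $r_0=\Phi_r(0)\le\frac12$ we get $a\,h(s_0)\ge\frac12-a+a\log2a$. Multiply (2.9) by $z^\nu$ and integrate, keeping only the first term of the sum. Evaluating $\int_0^\infty(\frac12-\Phi^a)z^\nu dz$ by (2.3), we find

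$$\limsup_{z\to\infty}z^aS_a(z)\le\Gamma(a)\Big[\frac a{a+1}-a\log2a+\sum_{k=1}^\infty g_k(\nu)\prod_{j=1}^k\Big(1+\frac\nu j\Big)\Big].$$

We have $0\leq g_k(\nu)\le\nu^3/(3k^2)$, and the product is at most $ak^\nu$. Hence the series is smaller than $0.09$, and the bracket is smaller than $-0.78$. Since $\Gamma(a)>0.88$, the upper bound follows from (3.6) and (2.7).

Next let $a=\frac15$. By (2.1), $z^aS_a\to0$. By (2.9) and (2.7), this function is eventually decreasing, so it is eventually nonnegative. In view of (3.6), $b$ is bounded from below.

Finally let $a=\beta_-$. Since $b$ is bounded from below, (3.6) gives $\liminf z^aS_a\ge0$. Integrating (2.9) from $z$ to infinity, we obtain

$$z^aS_a(z)\ge\int_z^\infty\Big(\Phi^a(t)-\frac12\Big)t^{-\nu}dt=\Big(\frac{\nu^3}{3(1+\nu)}+o(1)\Big)z^{-1-\nu}.$$

The constant equals $\kappa$, and the lower bound follows.

For $\kappa'>\kappa$, the sequence $x_k=-\nu+\kappa'/k$ has $d_k=(1+\nu)(\kappa'-\kappa)k^{-2}+O(k^{-3})$. We continue the start from [2] by $x_k=-\frac14$ and drop to this sequence at a large index. By (3.2) the resulting rule has $\Phi_r\le\frac12$, and $b(z)=\beta_-+(\kappa'+o(1))/z$.

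The continuation (3.4) of any start has $b(z)=\beta_+-(\omega+o(1))z^{-\nu}$. Hence the exponent is sharp, and every weight is at least $\frac23$. $\square$

## 4 Small Pseudocounts

A small value of $\beta$ can be reached by a downward jump. Only the unshifted part of the rule then causes a restriction.

**Theorem 6** *$K(\beta)$ is finite for $\beta_-<\beta\le\frac34$. The first relation in (1.2) and the first two relations in (1.3) hold.*

PROOF. Let $x=\beta-1\le-\frac14$ and $K\ge3$. Continue the start from [2] by $x_k=-\frac14$ for $k<K$ and $x_k=x$ for $k\ge K$. Then $d_k\ge0$ for $3\le k\le K$ by Lemma 2, and (3.2) gives

$$e_K(\beta)\le\max\Big\{0,\ \sup_{k>K}\big(-g_k(x)\big)\Big\}.\tag{4.1}$$

Conversely, fix $\eta\in(0,1)$. All terms of $\Phi_r$ are nonnegative, and at $z=(1+\eta)K$ the indices $k<K$ have exponentially small Poisson weight. Therefore,

$$e_K(\beta)\ge\Phi^\beta\big((1+\eta)K\big)-\tfrac12-O(e^{-cK}).\tag{4.2}$$

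We insert (2.6) into (4.1) and (2.7) into (4.2), and let first $K\to\infty$ and then $\eta\to0$. This yields $e_K\sim(x^2-\nu^2)/(2K)$ for $x<-\nu$ and $e_K\sim\nu^3/(3K^2)$ for $x=-\nu$, as claimed in (1.3). For $x>-\nu$, the right-hand side of (4.1) vanishes when $K$ is large.

Now let $x=-\nu+\varepsilon$. Since $\nu^3/3=\nu/18$, we have

$$k\,g_k(x)=\nu\Big[(1+o(1))\,\varepsilon-\frac{1+o(1)}{18k}\Big]\qquad\text{as }\varepsilon\to0,\ k\to\infty.$$

The same formula, with $z$ in place of $k$, holds for $z(\frac12-\Phi^\beta(z))$. For small $\varepsilon$, (4.1) therefore gives $e_K=0$ if $K\ge(1+\eta)/(18\varepsilon)$. On the other hand, (4.2) gives $e_K\ge cK^{-2}>0$ if $K=\lfloor(1-\eta)/(18\varepsilon)\rfloor$. $\square$

## 5 Large Pseudocounts

For large $\beta$ the main restriction is the slow growth of the pseudocounts. When an excess over $\frac12$ is admitted, their growth is described by the function

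$$w(t):=\frac{\xi I_\nu'(\xi)}{I_\nu(\xi)},\qquad\xi=\sqrt{2t}.$$

The power series of $I_\nu$ gives $w(t)=\nu+2\sum jc_jt^j/\sum c_jt^j$ with $c_j=2^{-j}/(j!\,\Gamma(j+\nu+1))$. Hence $w$ is smooth on $[0,\infty)$ and increases strictly from $\nu$ to $\infty$. Bessel's equation takes the form

$$tw'+\tfrac12(w^2-\nu^2)=t,\qquad\text{and}\qquad w'(0)=\frac1{1+\nu}.\tag{5.1}$$

**Theorem 7** *$K(\beta)$ is finite for $\frac34\le\beta<\beta_+$. The second relation in (1.2) and the last two relations in (1.3) hold.*

For the lower bounds near $\beta_+$ we convert a repair into a start.

**Lemma 8** *Let $K\to\infty$ along a sequence. For each $K$, let $\varepsilon,\lambda\ge0$ be such that the add-$(\beta_+-\varepsilon)$ rule has a $K$-repair $r$ with $\Phi_r\le\frac12+\lambda$. Then*

$$\liminf M_K\ge\sigma,\qquad\text{where}\quad M_K:=\varepsilon K^\nu+\frac{\lambda K^{1+\nu}}{1+\nu}.$$

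PROOF. We may assume that $M_K$ is bounded. Then (2.1) holds uniformly in $K$. Fix $\eta\in(0,\frac12)$, and put $J:=\lfloor(1+2\eta)K\rfloor$ and $a:=\beta_+$.

First we show that $r$ is close to the add-$a$ rule. The numbers $s_k$ are bounded, and $s_k=O(\varepsilon/k)$ for $k\ge K$. Thus $z^aS_a(z)$ is bounded at $z=4K$. We multiply (2.9) by $z^\nu$ and integrate over $[0,4K]$. Since $(\frac12-\Phi^a)z^\nu$ is integrable and $\lambda K^{1+\nu}$ is bounded, we get

$$\sum_k(k+a)\,h(s_k)\int_0^{4K}p_k(z)z^\nu dz\le C.$$

For $k\le J$, Markov's inequality for the gamma distribution shows that the integral is at least $c\,\Gamma(k+a)/k!$. Hence $\sum_{k\le J}(k+1)^{1+\nu}s_k^2\le C$, and the Cauchy–Schwarz inequality gives

$$\sum_{k=j}^J|s_k|\le C(j+1)^{-\nu/2}.$$

Consequently, the products

$$\Pi_{j,k}:=\prod_{i=j+1}^k\frac i{r_{i-1}}=\prod_{i=j+1}^k\frac i{i+\nu}\,e^{-s_{i-1}},\qquad0\le j\le k\le J,$$

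are bounded by a constant $C_0$, and $\Pi_{j,J}=(1+o(1))(j/J)^\nu$ uniformly as $j\to\infty$. It follows that

$$\sum_{j=0}^J\Pi_{j,J}=(1+o(1))\frac J{1+\nu}.\tag{5.2}$$

Next we remove the excess $\lambda$. Let $\mu:=\lambda+K^{-2}$, and define $\tilde r_k:=r_k-\delta_k$ for $k\le J$ by

$$\delta_0:=\mu,\qquad\delta_k:=\mu-k\log\Big(1-\frac{\delta_{k-1}}{r_{k-1}}\Big).$$

By (2.4), the new coefficients are $\tilde d_k=d_k+\mu$. As long as $\delta_{k-1}\le2C_0\mu k$, the bound $r_{k-1}\ge ck$ implies

$$\delta_k=\mu+(1+O(\mu))\frac k{r_{k-1}}\delta_{k-1}.$$

Since $\mu J\to0$, induction shows that $\delta_k=(1+o(1))\,\mu\sum_{j\le k}\Pi_{j,k}\le2C_0\mu(k+1)$ for all $k\le J$. In particular, $\tilde r_k>0$ for large $K$. By (5.2),

$$\nu-\tilde x_J=\varepsilon+(1+o(1))\frac{\mu J}{1+\nu},\tag{5.3}$$

which is positive and tends to zero.

We claim that $\tilde r_0,\dots,\tilde r_J$ is a start for large $K$. Let $H(z)$ be the left-hand side of (3.1) for these numbers. If $z\le(1+\eta)K$, then Lemma 1 gives

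$$H(z)=\Big(\frac12+\lambda-\Phi_r(z)\Big)+K^{-2}-\sum_{k>J}(d_k+\mu)p_k(z)\ge K^{-2}-O(e^{-cK})>0.$$

For larger $z$ we use that $|d_k|\le CK$ for $k\le K$ by (2.1), while $d_k\ge0$ for $k>K$ by Lemma 2. Hence,

$$H(z)\ge K^{-2}\sum_{K<k\le J}p_k(z)-CK\sum_{k\le K}p_k(z).$$

At $z=(1+\eta)K$ the first sum tends to one and the second is exponentially small. The quotient of the first sum by the second increases with $z$. This proves the claim.

By (5.3), the weight of this start is at most $(1+2\eta)^{1+\nu}M_K+o(1)$. By definition it is at least $\sigma$, and we let $\eta\to0$. $\square$

PROOF of Theorem 7. Let $x=\beta-1$. For the upper bounds we fix a start with weight $\omega$ and its continuation (3.4).

*The case $-\frac14\le x<\nu$.* Let $\varepsilon=\nu-x$, and let $K>J$ satisfy $K\ge(\omega/\varepsilon)^{\sqrt6}$. Then $y_K\ge x$. Put $x_k=y_k$ for $J\le k<K$ and $x_k=x$ for $k\ge K$. By (3.5) and Lemma 2 we have $d_k\ge0$ for all $k>J$, so that $K(\beta)\le K$. Since the start is arbitrary,

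$$\limsup_{\varepsilon\to0}\varepsilon K(\beta)^\nu\le\sigma.$$

Suppose that $\varepsilon K(\beta)^\nu\le\sigma'$ along a sequence $\varepsilon\to0$, where $0<\sigma'<\sigma$. Then Lemma 8 is violated with $\lambda=0$ and $K=\lfloor(\sigma'/\varepsilon)^{\sqrt6}\rfloor$. This proves the second relation in (1.2).

*Upper bound for $x\ge\nu$.* Given $K>J$, define $\lambda>0$ by

$$w\big(\lambda(K-J)\big)=x+\nu-y_K.\tag{5.4}$$

For $J\le k\le K$ let $v_k:=w(\lambda(k-J))-\nu\ge0$ and $x_k:=y_k+v_k$. Then $x_K=x$, and we set $x_k:=x$ for $k>K$.

Let $J<k\le K$ and $t:=\lambda(k-1-J)$. From (3.5), the first part of Lemma 2 and $y_{k-1}\le\nu$, we obtain

$$d_k\ge v_{k-1}-v_k-\frac{w(t)^2-\nu^2}{2k}\ge-\lambda w'(t)-O(\lambda^2)-\lambda\big(1-w'(t)\big)=-\lambda-O(\lambda^2).$$

In the second step we have used (5.1) and $t\le\lambda k$.

For $k>K$, Lemma 2 gives $d_k=g_k(x)\ge-(x^2-\nu^2)/(2k)$. By (5.4) and (5.1) we have $\frac12(x^2-\nu^2)\le\lambda(K-J)$, and thus $d_k\ge-\lambda$. Now (3.2) yields $e_K(\beta)\le\lambda+O(\lambda^2)$.

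If $x>\nu$, then $K\lambda\to w^{-1}(x)=\xi^2/2$, with $\xi$ as in (1.3). If $x=\nu$, then (5.4) and (5.1) give $\lambda\sim(1+\nu)\,\omega K^{-1-\nu}$, and $\omega$ may be chosen arbitrarily close to $\sigma$.

*Lower bound for $x\ge\nu$.* For $x=\nu$ we apply Lemma 8 with $\varepsilon=0$ and $\lambda=e_K(\beta_+)$.

Let $x>\nu$, let $r$ be a best $K$-repair, and put $\lambda:=e_K(\beta)$. We already know that $\lambda=O(1/K)$. We drop the sum in (2.9), express $S_a$ by (3.6), and use (2.7). The result is

$$b'(z)+\frac{(a-1)(b(z)-a)}z\le\lambda+\frac{\nu^2-(a-1)^2}{2z}+\frac C{z^2}\qquad\text{for }z\ge1,\tag{5.5}$$

uniformly for $a$ in compact subsets of $(0,\infty)$.

At each $z\in[1,2K]$ we choose $a=A(z):=1+w(\lambda z)$. By (5.1), the right-hand side of (5.5) is then $A'(z)+Cz^{-2}$. Since $A-1\ge\nu$, it follows that

$$\big(z^\nu(b-A)\big)'\le Cz^{\nu-2}\qquad\text{wherever }b>A.$$

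The right-hand side is integrable on $[1,\infty)$, and $b(1)$ is bounded by (2.1). Hence $b(z)\le A(z)+Cz^{-\nu}$ on $[1,2K]$.

Let $z=(1+\eta)K$ with $0<\eta<1$. Then $S_\beta(z)$ is exponentially small, and (3.6) gives $b(z)=\beta+o(1)$. Thus $x\le w((1+\eta)K\lambda)+o(1)$. Letting $K\to\infty$ and then $\eta\to0$, we arrive at $\liminf K\lambda\ge w^{-1}(x)$. $\square$

## 6 Consequences for the Encoding Problem

It remains to pass from $\Phi_r$ to the redundancy (1.1). This step follows the lines of [2,8], and we include it for arbitrary bounded pseudocounts. Let $m\ge1$ be fixed.

Since $T:=\sum_jr_{\alpha_j}=n+O(1)$, we have

$$n\sum_{j=0}^mu_j\log\frac{u_j}{q_j(\alpha)}=\sum_{j=0}^m\ell(nu_j,r_{\alpha_j})+n-T+n\log\frac Tn=\sum_{j=0}^m\ell(nu_j,r_{\alpha_j})+O(n^{-1}).$$

The marginals of the multinomial distribution are binomial; cf. [2, Lemma 6]. Hence,

$$nF_n(u)=\sum_{j=0}^mG_n(u_j)+O(n^{-1}),\qquad G_n(v):=\sum_{k=0}^n\binom nkv^k(1-v)^{n-k}\,\ell(nv,r_k).$$

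We claim that $G_n(v)=\Phi_r(nv)-v/2+o(1)$ uniformly on $[0,1]$. It suffices to consider sequences along which $z=nv$ has a limit in $[0,\infty]$. If the limit is finite, the claim follows by dominated convergence, since the binomial weights are bounded by $z^k/k!$.

If $z\to\infty$, we use

$$\ell(z,t)=\frac{(t-z)^2}{2z}+O\Big(\frac{|t-z|^3}{z^2}\Big)\qquad\text{for }t\ge\frac z2.$$

The indices with $r_k<z/2$ have total weight $O(e^{-cz})$, and for them $\ell(z,r_k)=O(z\log z)$. The moments of the binomial and Poisson distributions now give $G_n(v)=\frac12(1-v)+O(z^{-1/2})$ and $\Phi_r(z)=\frac12+O(z^{-1/2})$. This proves the claim, and therefore

$$nF_n(u)=\sum_{j=0}^m\Phi_r(nu_j)-\frac12+o(1)\qquad\text{uniformly in }u.$$

The largest coordinate contributes $\frac12+o(1)$ to the sum, and the other $m$ coordinates may all be chosen equal to $z/n$ for any fixed $z$. Consequently,

$$\lim_{n\to\infty}n\max_uF_n(u)=m\,\sup_{z\ge0}\Phi_r(z).$$

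Note that $e_K(\beta)$ does not increase with $K$. By (1.3), it is therefore positive for every $K$ if $|\beta-1|\ge\nu$. Moreover, $K(\beta)=0$ is impossible, since it would imply $\beta=\Phi^\beta(0)\le\frac12<\beta_-$. Together with Theorems 4, 6 and 7, this gives the answer to our question.

**Theorem 9** *Let $m\ge1$ and $\beta>0$. The smallest value of $\lim_nn\max_uF_n(u)$ that can be reached by shifting the first $K$ values of the add-β rule is $m\big(\frac12+e_K(\beta)\big)$. The optimal value $m/2$ can be reached by finitely many shifts if and only if*

$$1-\frac1{\sqrt6}<\beta<1+\frac1{\sqrt6}.$$

*At least one shift is always needed, and one shift suffices for $\beta=0.68$. The numbers $K(\beta)$ and $e_K(\beta)$ satisfy (1.2) and (1.3).*

For $m=1$ the lower bounds remain valid if the shifts are allowed to depend on $n$. Let $q_k^{(n)}$ be the probability that an arbitrary procedure assigns to the first letter after $k$ occurrences, and assume that $\limsup n\max F_n\le L<\infty$. Along a subsequence, $nq_k^{(n)}\to r_k\in[0,\infty]$ for every $k$. If the first letter has probability $z/n$, then $n$ times the Kullback–Leibler distance is at least $\ell(z,nq_k^{(n)})$. Fatou's lemma gives $\Phi_r\le L$, which also forces $0<r_k<\infty$. In particular, Theorem 5 applies to every such limit of an asymptotically minimax procedure.
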